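# Persistent Edges Can Trap Louvain-Type Community Detection in Dynamic and Heterogeneous Networks up to Degree $n/\log^2 n$

Claude

*Autonomous unpublished manuscript*

## Abstract

DHNet is a Louvain-type algorithm of Zhang, Zhang and Dai (2022) for finding common communities in $S$ snapshots of a heterogeneous network with $n$ nodes. It is supported by a consistency theorem for the global maximizer of a modularity function, whose only sparsity requirement is that the degree $D$, summed over snapshots, diverges. We show that this guarantee does not pass to the algorithm. We use the time-homogeneous version of their block model, with fixed parameters, positive connection probabilities for each edge type present, and $\log n\ll S\le n/\log^4 n$. Suppose that the lag-one edge correlation exceeds $1/(1+e)\approx0.27$ and that $1\ll D\le\delta_0n/\log^2n$, where $\delta_0$ is a small constant. Then, with high probability, every run of DHNet misclassifies a fixed fraction of the nodes of every type, whatever the node order and tie-breaking. In sufficiently unbalanced bipartite networks, any fixed positive correlation has the same effect. The order $n/\log^2n$ is best possible: in the one-type planted partition model, some node order gives exact recovery when $C_0n/\log^2n\le D\ll n/\log n$ for a large constant $C_0$.

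## 1 Introduction

Many networks are recorded repeatedly and contain several types of nodes, such as the users and businesses of a review website. When the communities do not change, pooling the snapshots can reveal them even if each snapshot is very sparse. The relevant quantity is then the aggregate degree $D=nS\rho$, where $n$ is the number of nodes, $S$ is the number of snapshots and $\rho$ is the scale of the edge probabilities. Lei et al. (2023) study the limits of such pooling for independent snapshots, and Avrachenkov et al. (2020) do so for Markov edges.

Building on Zhang and Cao (2017) and Zhang and Chen (2020), Zhang et al. (2022) define a modularity function for dynamic heterogeneous networks. They optimize it with DHNet, an adaptation of the Louvain method of Blondel et al. (2008). Their Theorem 1 states that the global maximizer is consistent when $D\to\infty$, in an assortative block model whose edges have temporal correlation $\alpha$. They leave the analysis of the algorithm itself open. In simulations its accuracy falls as $\alpha$ grows, which they attribute to a smaller effective sample size.

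Rigorous results on Louvain-type methods are few. Cohen-Addad et al. (2020, 2022) prove recovery in static block models for variants that start from a random balanced partition. Traag et al. (2019) show that Louvain can return disconnected clusters. The closest negative result we know is that of Bhamidi et al. (2026). For static models with at least three communities, they prove that modularity has an overlap gap and that a related Markov chain mixes slowly. That result concerns the modularity landscape, and does not identify the partition reached from singletons.

In this paper, we follow the unmodified algorithm from its actual initialization. In the time-homogeneous model of Section 3, with $\alpha>1/(1+e)$ and $\log n\ll S\le n/\log^4n$, we prove that every run is inconsistent for $1\ll D\le\delta_0n/\log^2n$. The result allows any fixed number of node types, two or more communities, and any number of restarts. For the planted partition model, we show that its range is sharp up to a constant factor. The algorithm can thus need $n^{1-o(1)}$ times as many edges as the maximizer it is meant to compute, although the correlation changes the effective sample size by only a constant factor.

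The cause is that a persistent edge is counted once for every snapshot it survives. The longest-lived edge of a node has weight of order $\log D$, and it leads to a wrong community with constant probability. The first greedy phase makes many nodes follow this edge, and the merging step makes the error permanent. A large cluster could pull such a node away, but below the threshold no large cluster forms.

Our proofs use two ideas from percolation. We bound cluster sizes by counting marked trees, in the spirit of the tree-graph inequalities of Aizenman and Newman (1984). For the converse, we grow a cluster from a rare seed, as Feige et al. (2017) do for bootstrap percolation. The drawback of irreversible merging is well known in practice and motivates refinement steps (Rotta and Noack, 2011).

Section 2 recalls the modularity function and the algorithm. Section 3 gives the lower bounds, Section 4 shows their sharpness, and Section 5 discusses what remains open. All proofs are in the supplementary materials.

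## 2 Community Detection with Modularity

### 2.1 Notation

The $n$ nodes are divided into types $V^{[1]},\dots,V^{[L]}$ of sizes $n_1,\dots,n_L$. Snapshot $s\in[S]=\{1,\dots,S\}$ is a simple undirected graph with adjacency matrix $A(s)$. The *weight* of a pair is $w_{vu}=\sum_sA_{vu}(s)$, and $w(v,U)=\sum_{u\in U}w_{vu}$. Let $d_v^{[l']}(s)$ be the number of type-$l'$ neighbors of $v$ in snapshot $s$, and put
$$m^{[ll']}(s)=\sum_{v\in V^{[l]}}d_v^{[l']}(s),\qquad \bar m^{[ll']}=\sum_sm^{[ll']}(s).$$
We write "whp" for "with probability tending to one as $n\to\infty$".

### 2.2 Modularity function and its maximization

For $v\in V^{[l]}$ and $u\in V^{[l']}$, with the convention $0/0=0$, let
$$\mathcal M_{vu}=\frac{w_{vu}-g_{vu}}{\bar m^{[ll']}},\qquad g_{vu}=\sum_{s=1}^S\frac{d_v^{[l']}(s)\,d_u^{[l]}(s)}{m^{[ll']}(s)}.$$
The modularity of a labeling $\boldsymbol e$ is $Q(\boldsymbol e)=L^{-2}\sum_{u,v}\mathcal M_{vu}1(e_u=e_v)$. We call the groups formed by the algorithm *clusters*, and reserve *communities* for the true groups.

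**Algorithm (DHNet; Zhang et al., 2022).**

1. Make each node a unit, and each unit a cluster.
2. Visit the units one at a time. Move the visited unit to the neighboring cluster that increases $Q$ most, if any move increases $Q$. Continue until no unit can move.
3. If Step 2 made a move, turn each cluster into one unit and return to Step 2. Otherwise stop.

A *run* is any execution of these steps. The order of visits and the choices among equally good moves are arbitrary, and may depend on the data and the true labels. The *first phase* is the first execution of Step 2. Units are never split, so nodes that are together after the first phase are together in the output. Our proofs apply whether "neighboring" refers to clusters joined to the unit by an edge or to all clusters.

For true labels $\boldsymbol c$ with values in $[K]$, the error on type $l$ is
$$\mathrm{err}_l(\boldsymbol e)=\min_\phi\frac1{n_l}\sum_{v\in V^{[l]}}1(\phi(e_v)\ne c_v),$$
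where $\phi$ ranges over all maps from clusters to $[K]$. A lower bound for this error also holds for the usual error, which requires a one-to-one matching.

## 3 Inconsistency

We use the model of Zhang et al. (2022) with probabilities that are constant in time.

**Time-Homogeneous Dynamic Heterogeneous Stochastic Block Model (DHSBM)**

1. The type sizes are $n_l=\nu_ln+O(1)$ with $\nu_l>0$. There are $K\ge2$ communities. Labels are independent, and a type-$l$ node has label $q$ with probability $\pi_q^{[l]}>0$. We call $x=(l,q)$ the *class* of the node and put $f_x=\nu_l\pi_q^{[l]}$.
2. A symmetric matrix $(\theta_{xy})$ is indexed by classes. For each pair of types, its entries are either all positive (the edge type is *present*) or all zero. Every node type takes part in a present edge type.
3. Given the labels, different pairs evolve independently. For nodes of classes $x$ and $y$, $A_{vu}(1)$ is Bernoulli$(\rho\theta_{xy})$. At each later time, the pair keeps its state with probability $\alpha$ and is otherwise redrawn from this law.

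Only $S$ and $\rho$ vary with $n$, and $0<\alpha<1$ unless stated otherwise. We write $p=S\rho$ and $D=np$, and assume
$$D\to\infty,\qquad S/\log n\to\infty,\qquad S\le n/\log^4n. \tag{1}$$

The *planted partition model* has $L=1$, uniform labels, and $\theta_{xy}$ equal to $a$ within communities and $b$ between them, where $a>b>0$. Its *bipartite version* has $L=2$ and the same labels and probabilities, with edges only between the two types. In both we put $\bar\theta=\{a+(K-1)b\}/K$.

The modularity gives more weight to edge types with fewer edges. To record this, let $\gamma_{ll'}=\sum f_xf_y\theta_{xy}$, summed over classes $x$ of type $l$ and $y$ of type $l'$. Let $\gamma_l$ be the smallest positive $\gamma_{ll'}$, and call $l'$ *leading for* $l$ if $\gamma_{ll'}=\gamma_l$. Put $\theta^*_{xy}=\theta_{xy}$ if the type of $x$ is leading for the type of $y$, and $\theta^*_{xy}=0$ otherwise. Define
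$$\mu_y=\sum_xf_x\theta^*_{xy},\qquad N_{xy}(t)=(1-\alpha)\,t\,\theta^*_{xy}f_y\,e^{-\alpha\mu_yt},\qquad R=\sup_{t>0}\operatorname{spr}N(t),$$
where spr is the spectral radius. The number $R$ measures how readily ties between heaviest edges form long chains.

**Theorem 1.** *Consider a time-homogeneous DHSBM with $R<1$, a condition that holds whenever $\alpha>1/(1+e)$. There are constants $\delta_0,\epsilon_0>0$ with the following property. If (1) holds and*
$$D\le\delta_0\,n/\log^2n,$$
*then whp the output $\hat{\boldsymbol e}$ of every run of DHNet satisfies $\mathrm{err}_l(\hat{\boldsymbol e})\ge\epsilon_0$ for all $l\in[L]$.*

The event in the theorem covers all runs at once, so restarts do not help. The ratio of within-community to between-community probabilities may be any constant, however large.

To check the sufficient condition on $\alpha$, note that
$$\sum_xf_xN_{xy}(t)=f_y(1-\alpha)\mu_yt\,e^{-\alpha\mu_yt}\le f_y\,\frac{1-\alpha}{e\alpha}.$$
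Hence $R\le(1-\alpha)/(e\alpha)$, which is below one when $\alpha>1/(1+e)$.

Heterogeneity can weaken this requirement. Consider a bipartite network whose positive parameters lie in $[\theta_{\min},\theta_{\max}]$. A type-$l$ row of $N(t)$ has sum at most $(1-\alpha)t\theta_{\max}(1-\nu_l)e^{-\alpha\theta_{\min}\nu_lt}$. The spectral radius is at most the geometric mean of the two bounds, so
$$R\le\frac{1-\alpha}{e\alpha}\cdot\frac{2\theta_{\max}}{\theta_{\min}}\sqrt{\nu_1\nu_2}.$$
For every $\alpha>0$, Theorem 1 therefore applies once one type outnumbers the other by a large enough constant factor. In this setting we can also give an explicit error.

**Theorem 2.** *Consider the bipartite planted partition model under the assumptions of Theorem 1. Whp, the output of every run satisfies*
$$\mathrm{err}_1(\hat{\boldsymbol e})\ge\alpha\,\frac{(K-1)b}{a+(K-1)b}-\sqrt{\frac{\nu_2}{\nu_1}}-\frac{\nu_2}{\alpha\nu_1}-o(1).$$

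The fraction multiplying $\alpha$ is the error made by copying the true label of one random neighbor. Suppose that users far outnumber businesses and $\alpha$ is near one. Then DHNet classifies users essentially no better than this one-edge rule, even when each user has of order $n/\log^2n$ edges.

## 4 Sharpness

The next result shows that the range of $D$ in Theorem 1 is optimal up to a constant, and that the theorem is false without temporal correlation.

**Theorem 3.** *Consider the planted partition model under (1).*

*(a) For each $\alpha\in(0,1)$ there is a constant $C_0$ with the following property. If $D\ge C_0n/\log^2n$ and $D=o(n/\log n)$, then whp there is a node order for which DHNet returns exactly the true partition.*

*(b) The same conclusion holds if $\alpha=0$, $D=\sqrt n$ and $S\le n^{1/3}$.*

*(c) If $\alpha\in(0,1)$ and $D/(n\log^2n)\to\infty$, then whp every run returns the true partition.*

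The modularity function is not responsible for the failure. The following statement is essentially a case of Theorem 1 of Zhang et al. (2022). We include a short proof that accounts for the dependence between snapshots.

**Proposition 1.** *Consider the planted partition model under (1), with $D=o(n/\log n)$. Whp, every $\boldsymbol e$ with $Q(\boldsymbol e)\ge Q(\boldsymbol c)$ agrees with $\boldsymbol c$, after a one-to-one relabeling, on all but $o(n)$ nodes.*

Take the planted partition model with $\alpha>1/(1+e)$ in this range. The global maximizer is consistent as soon as $D\to\infty$. The run of DHNet with the largest modularity is inconsistent for $D\le\delta_0n/\log^2n$ and consistent for $D\ge C_0n/\log^2n$.

## 5 Discussion

Theorem 1 limits any guarantee for DHNet that covers the time-homogeneous DHSBM. Its conclusion uses the fact that units are never split. It does not apply to methods that later revisit single nodes, such as Leiden (Traag et al., 2019).

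Two questions remain open. First, the order in Theorem 3(a) is constructed from the true labels. For a uniformly random order, under the respective assumptions above, we prove failure below $\delta_0n/\log^2n$ and success when $D\gg n\log^2n$, but nothing in between. Second, the planted partition model has $R=(1-\alpha)/(e\alpha)$, so Theorem 1 leaves out $0<\alpha\le1/(1+e)$ for that model. Treating this range seems to require tracking how the null term $g_{vu}$ breaks ties.

## References

Aizenman, M. and Newman, C. M. (1984), "Tree graph inequalities and critical behavior in percolation models," *Journal of Statistical Physics*, 36, 107–143.

Avrachenkov, K., Dreveton, M., and Leskelä, L. (2020), "Community recovery in non-binary and temporal stochastic block models," arXiv:2008.04790.

Bhamidi, S., Gamarnik, D., van der Hofstad, R., Litvak, N., Prałat, P., Skerman, F., and Tousinejad, Y. (2026), "The stochastic block model has the overlap graph property for modularity," arXiv:2605.10911.

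Blondel, V. D., Guillaume, J.-L., Lambiotte, R., and Lefebvre, E. (2008), "Fast unfolding of communities in large networks," *Journal of Statistical Mechanics*, P10008.

Cohen-Addad, V., Kosowski, A., Mallmann-Trenn, F., and Saulpic, D. (2020), "On the power of Louvain in the stochastic block model," *Advances in Neural Information Processing Systems*, 33, 4055–4066.

Cohen-Addad, V., Mallmann-Trenn, F., and Saulpic, D. (2022), "A massively parallel modularity-maximizing algorithm with provable guarantees," *ACM Symposium on Principles of Distributed Computing*, 356–365.

Feige, U., Krivelevich, M., and Reichman, D. (2017), "Contagious sets in random graphs," *Annals of Applied Probability*, 27, 2675–2697.

Lei, J., Zhang, A. R., and Zhu, Z. (2023), "Computational and statistical thresholds in multi-layer stochastic block models," arXiv:2311.07773.

Rotta, R. and Noack, A. (2011), "Multilevel local search algorithms for modularity clustering," *ACM Journal of Experimental Algorithmics*, 16, 2.3.

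Traag, V. A., Waltman, L., and van Eck, N. J. (2019), "From Louvain to Leiden: guaranteeing well-connected communities," *Scientific Reports*, 9, 5233.

Zhang, J. and Cao, J. (2017), "Finding common modules in a time-varying network with application to the Drosophila Melanogaster gene regulation network," *Journal of the American Statistical Association*, 112, 994–1008.

Zhang, J. and Chen, Y. (2020), "Modularity based community detection in heterogeneous networks," *Statistica Sinica*, 30, 601–629.

Zhang, M., Zhang, J., and Dai, W. (2022), "Fast community detection in dynamic and heterogeneous networks," arXiv:2210.13596.

# Supplementary Materials

We condition throughout on labels for which each class $x$ has $n(x)=f_xn+O(n^{0.6})$ nodes, as holds whp. The positive constants $c$ and $C$ depend only on the fixed parameters and may change between lines. We always take $n$ large.

## S1 Proof of Theorem 1

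We take $\delta_0\le1$, so that $p\le\log^{-2}n$.

### S1.1 Weights and the null term

Put $t_k=(1-\alpha)D\alpha^{k-1}$ for integers $k\ge0$. This sequence is geometric, so for each fixed $c>0$,
$$\sum_kt_ke^{-ct_k}=O(1). \tag{S1}$$
The part of this sum with $t_k\ge T$ tends to zero as $T\to\infty$, uniformly in $n$.

**Lemma S1.** *Suppose that $p\log n\to0$ and $S/\log n\to\infty$. The weight $w$ of a pair with parameter $\theta>0$ satisfies $P(w=k)\le Cp(\alpha+Cp)^{k-1}$ for all $k\ge1$. Uniformly for $1\le k=O(\log n)$,*
$$nP(w=k)=(1+o(1))(1-\alpha)\theta t_k,\qquad nP(w\ge k)=(1+o(1))\theta t_k.$$

*Proof.* The chain stays at 1 with probability $\alpha_1=\alpha+(1-\alpha)\rho\theta$, and moves from 0 to 1 with probability $(1-\alpha)\rho\theta$. A maximal interval of ones of length $i$ contributes a factor at most $(1-\alpha)^2\rho\theta\alpha_1^{i-1}$ to the probability of a trajectory. If it touches time $1$ or $S$, the factor is at most $\rho\theta\alpha_1^{i-1}$.

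The sum over its positions is at most $\zeta\alpha_1^{i-1}$, where $\zeta=\rho\theta\{(1-\alpha)^2S+2\}$. Summing over the number and lengths of the intervals gives
$$P(w=k)\le\sum_{j=1}^k\binom{k-1}{j-1}\zeta^j\alpha_1^{k-j}=\zeta(\alpha_1+\zeta)^{k-1}.$$
Trajectories with a single interior interval give
$$P(w=k)\ge(S-k-1)(1-\alpha)^2\rho\theta\,\alpha^{k-1}(1-\rho\theta)^S.$$
Since $\alpha_1+\zeta=\alpha+O(p)$, the two bounds agree to a factor $1+o(1)$ for $k=O(\log n)$. For the tail, sum the upper bound over all values from $k$ on, and the lower bound over the first $\lceil\log n\rceil$ of them. ∎

In particular, $Ew^2=O(p)$ and $Ee^{cw}\le1+Cp$. Fix an integer $\bar k$ of order $\log n$ such that $P(w>\bar k)\le n^{-10}$ for every pair and $t_{\bar k}\to0$.

**Lemma S2.** *Whp, all weights are at most $\bar k$, all $g_{vu}$ are $O(\log^{-2}n)$, and $\bar m^{[ll']}=n^2p\gamma_{ll'}(1+O(n^{-1/3}))$ for every present edge type.*

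*Proof.* The first claim is a union bound. The last follows from Chebyshev's inequality, since the variance is $O(n^2p)$.

By (1), $n^2\rho=nD/S\ge\log^4n$. Chernoff bounds show that whp, for all nodes, snapshots and present edge types,
$$m^{[ll']}(s)\ge cn^2\rho,\qquad d_u^{[l]}(s)\le C(n\rho+\log n),\qquad \sum_uw_{vu}\le C(D+\log n).$$
Therefore
$$g_{vu}\le\frac{C(D+\log n)(n\rho+\log n)}{n^2\rho}\le C\Big(p+\frac{S\log n}n+\frac{\log^2n}{n^2\rho}\Big)=O(\log^{-2}n).\qquad∎$$

For $v$ of type $l$ and $u$ of type $l'$, put $\beta_{vu}=\gamma_l/\gamma_{ll'}\le1$ if the edge type is present, and $\beta_{vu}=0$ otherwise. Define
$$\tilde w(v,U)=\sum_{u\in U}\beta_{vu}w_{vu},\qquad W_v=\max\{w_{vu}:\beta_{vu}=1\}.$$
A set $U$ not containing $v$ *attracts* $v$ if $\tilde w(v,U)>0$ and $\tilde w(v,U)\ge W_v-1/2$. This property is preserved when $U$ grows. A *growth sequence* is a sequence of distinct nodes in which each node after the first is attracted by the set of its predecessors.

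Let $W_v^X$ be the maximum defining $W_v$, restricted to $u\notin X$. If $v$ has class $y$ and $|X|\le\sqrt n$, then uniformly in $k\ge0$,
$$P(W_v^X\le k)\le(1+o(1))\exp\{-(1-o(1))\alpha\mu_yt_k\}. \tag{S2}$$
For $k\le\bar k$, this follows from Lemma S1, independence and $t_{k+1}=\alpha t_k$. For $k>\bar k$, it holds because $t_k=o(1)$.

### S1.2 Counting marked trees

A *certificate* consists of:

- a rooted tree on a set $X$ of nodes;
- $\sigma\ge0$ *extra arcs* $(v,u)$ within $X$, with $v$ not the root, such that all tree edges and extra arcs use different unordered pairs;
- a set $F$ of *marked* non-root nodes, containing every non-root leaf and the tail $v$ of every extra arc.

The *parents* of a non-root node are its tree parent and the heads of its extra arcs. The certificate *holds* if all its pairs have weights in $[\bar k]$ and every non-root node is attracted by its set of parents. For $z\in(0,1)$, its *value* is $\mathrm{val}=z^{|F|}(2/z)^{2\sigma}$.

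**Lemma S3.** *There are constants $z\in(0,1)$ and $\delta_0>0$ with the following property. Put $M=\lceil2\log n/\log(1+z)\rceil$ and suppose that $p\le\delta_0/\log^2n$. Summing over the certificates that hold and have $|X|\le M+1$,*
$$E\sum\mathrm{val}=O(n),\qquad E\sum_{\sigma\ge1}|X|\,\mathrm{val}=O(n/\log n).$$

*Proof.* Fix $\epsilon\in(0,1/2)$ with $e^{3\epsilon}R<1$, and put $N^{(k)}=e^{3\epsilon}N(e^{-\epsilon}t_k)$.

*Step 1: one factor for each node.* Fix a certificate and sum over the weights of its pairs. In each attraction condition, relax $W_v$ to $W_v^X$. The variables $W_v^X$, $v\in X$, are independent of one another and of the weights within $X$. Each summand is therefore bounded by a product over the non-root nodes. These nodes are of three kinds.

A *regular* node $v$ has one parent $u$, with $\beta_{vu}=1$. If the certificate holds, its *level* $k=w_{vu}$ equals $W_v$. Let $u$ and $v$ have classes $x$ and $y$. By Lemma S1 and (S2), the factor of $v$ at level $k$ is at most
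$$e^{-\epsilon}N^{(k)}_{xy}/n(y).$$
We retain one constraint on the levels. If $u$ is also regular and $\beta_{uv}=1$, then $w_{vu}\le W_u$, so the level of $v$ is at most that of $u$.

A *minor* node has one parent, with $\beta=\beta_{vu}<1$. Put $k'=\lfloor\beta k+1/2\rfloor$. Summed over the weight $k$, its factor is at most
$$\frac Cn\sum_kt_ke^{-ct_{k'}}=\frac Cn\sum_k\alpha^{k-k'}t_{k'}e^{-ct_{k'}}=\frac{o(1)}n.$$
The last step is dominated convergence. The $k$th term is at most $C\alpha^{(1-\beta)k}$, and it tends to zero for fixed $k$ because $D\to\infty$.

A *multiple* node has $j\ge2$ parents. If their weights sum to $k$, then $W_v\le k$. At most $\bar k^{j-1}$ weight vectors have a given sum. By (S1) and (S2), the summed factor is at most
$$\bar k^{j-1}\sum_k(Cp)^j\alpha^ke^{-ct_k}\le\frac1n(C_1p\log n)^{j-1},$$
where $C_1$ does not depend on $j$ or $\delta_0$.

*Step 2: paths of regular nodes.* Give a regular node the state (class, level), and every other node the state (class, $\infty$). For $k'\in[\bar k]$, define the kernel
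$$\mathcal N\big((x,k),(y,k')\big)=N^{(k')}_{xy},$$
except that the entry is zero if $k'>k$ and the type of $y$ is leading for the type of $x$. We claim that $h=\sum_{j\ge0}\mathcal N^j\mathbf 1$ is bounded by a constant $h_*$.

A step of positive weight from type $l$ to type $l'$ has $\gamma_l\le\gamma_{ll'}=\gamma_{l'}$. The level can rise only if this inequality is strict. Every path therefore splits into at most $L$ stretches with non-increasing levels. In the maximum row-sum norm, this gives
$$h\le\big\|(I-N^{(\bar k)})^{-1}\cdots(I-N^{(1)})^{-1}\big\|^L.$$
The matrices $e^{3\epsilon}N(t)$, together with zero, form a compact set on which the spectral radius is below one. Hence $\|(I-N^{(k)})^{-1}\|\le1+C\|N^{(k)}\|$. By (S1), $\sum_k\|N^{(k)}\|=O(1)$, which proves the claim. Note that $h\ge1$, $\mathcal Nh=h-1$ and $\mathcal N\mathbf 1\le h_*$.

*Step 3: trees.* Put $B=2h_*+9$ and $z=(Bh_*)^{-2}$. A *skeleton* is a rooted marked tree together with the kinds of its non-root nodes and the levels of its regular nodes. Its non-root leaves and multiple nodes must be marked, and its levels must obey the constraint of Step 1. Its *mass* is $z^{|F|}$ times the following factors: $N^{(k)}_{xy}/n(y)$ for each regular node, $z/n$ for each minor node, and $2/n$ for each multiple node.

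We show by induction on the height that the total mass of skeletons with a given root, in state $\xi$, is at most
$$G(\xi):=1+Bzh(\xi)\le2.$$
The one-node skeleton has mass 1. A child of the root is either marked or has children of its own. A regular child in state $\xi'$ therefore contributes its factor times at most
$$zG(\xi')+G(\xi')-1\le Bzh(\xi')+2z.$$
All possible minor children together contribute at most $4z$. The same holds for multiple children, since they are marked.

Now allow different branches to share nodes, and use $\prod_i(1+r_i)\le\exp\sum_ir_i$. The total mass is at most
$$\exp\{Bz(h(\xi)-1)+2zh_*+8z\}=\exp\{Bzh(\xi)-z\}\le1+Bzh(\xi)-z+(Bzh_*)^2=G(\xi).$$
Here we used $e^r\le1+r+r^2$ on $[0,1]$. This completes the induction, so all skeletons together have mass at most $2n$.

*Step 4: extra arcs.* Put $\delta=4C_1z^{-2}p\log n$. By Step 1, a skeleton with a given set of $\sigma$ extra arcs contributes at most
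$$(\text{mass})\cdot e^{-\epsilon(|X|-1)}\delta^\sigma$$
to the expected total value. The sum of $\delta^\sigma$ over all sets of arcs is at most $e^{\delta|X|^2}$. Over nonempty sets it is at most $\delta|X|^2e^{\delta|X|^2}$.

Choose $\delta_0$ so small that $\delta(M+1)\le\epsilon/2$. The two expectations are then at most $2ne^\epsilon$ and $2ne^\epsilon\delta\sup_jj^3e^{-\epsilon j/2}$. Since $\delta=O(1/\log n)$, the lemma follows. ∎

Call a node *exceptional* if it lies in a certificate that holds and has $|X|\le M+1$, $\sigma\ge1$ and $|F|\le2\sigma+2$.

**Lemma S4.** *Whp, every growth sequence has at most $M$ nodes, and $o(n)$ nodes are exceptional.*

*Proof.* Suppose that all weights are at most $\bar k$ and that $v_0,\dots,v_M$ is a growth sequence. For $j\ge1$, take as parents of $v_j$ an inclusion-minimal attracting set of its predecessors. By minimality, the weights to these parents are positive. Make one of them the tree parent, and join $v_j$ to the others by extra arcs. Let $F_0$ be the set of non-root endpoints of the $\sigma$ extra arcs, so that $|F_0|\le2\sigma$.

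Take any $F$ with $F_0\subseteq F\subseteq\{v_1,\dots,v_M\}$. The tree paths from $v_0$ to $F$, with all the extra arcs and the marks $F$, form a certificate that holds. These certificates are distinct, and their values sum to
$$(2/z)^{2\sigma}z^{|F_0|}(1+z)^{M-|F_0|}\ge(1+z)^M\ge n^2.$$
By Lemma S3 and Markov's inequality, this has probability $O(1/n)$.

A certificate with $|F|\le2\sigma+2$ has value at least $z^2$. By Lemma S3, the expected number of exceptional nodes is therefore $O(n/\log n)$. ∎

### S1.3 The first phase

Write $v\to u$ if $\{u\}$ attracts $v$, and let $\Gamma$ be the resulting directed graph. Call $v$ *pendant to* $u$ if $v\to u$ and no arc of $\Gamma$, in either direction, joins $v$ to a node other than $u$.

**Lemma S5.** *On the events of Lemmas S2 and S4, the following holds in every run. Throughout the first phase, all clusters have at most $M$ nodes. At its end, every non-exceptional node that is pendant to a node $u$ lies in the cluster of $u$.*

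*Proof.* For $v$ of type $l$, define the *score* of a cluster $\mathcal C$ to be $n^2p\gamma_l\sum_{u\in\mathcal C\setminus\{v\}}\mathcal M_{vu}$. A move of $v$ changes $Q$ by a positive multiple of the change in score. If $|\mathcal C|\le M$, Lemma S2 shows that the score is $\tilde w(v,\mathcal C\setminus\{v\})+o(1)$, uniformly.

A node without edges has a zero row in $\mathcal M$ and never moves. Consider any other node $v$, and suppose that all clusters have at most $M$ nodes. The cluster of each neighbor of $v$ is available to it. A cluster $\mathcal C$ with the best score thus has
$$\tilde w(v,\mathcal C\setminus\{v\})\ge\max_u\beta_{vu}w_{vu}-o(1),$$
and so $\mathcal C\setminus\{v\}$ attracts $v$.

The *history* of a cluster lists all nodes that have ever belonged to it, in order of first entry. While all histories have at most $M$ nodes, a new entrant is attracted by the current members, and hence by the history. The extended history is again a growth sequence, so it too has at most $M$ nodes. Induction over the moves proves the first claim.

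Now let $v$ be non-exceptional and pendant to $u$, and let $\mathcal C$ be its cluster at the end of the phase. Since $v$ cannot move, $\mathcal C\setminus\{v\}$ attracts $v$. Suppose that $u\notin\mathcal C$. Then a minimal attracting set $Y\subseteq\mathcal C\setminus\{v\}$ has at least two nodes.

Choose parents in the history of $\mathcal C$ as in Lemma S4. For $v'\in Y$, take $v$, $v'$ and all their ancestors under the parent relation. Mark $v$, $v'$ and the endpoints of the extra arcs among these nodes, omitting the root. This certificate holds and has $|F|\le2\sigma+2$. Since $v$ is not exceptional, $\sigma=0$.

It follows that $Y\cup\{v\}$ and its ancestors form a tree whose edges are all arcs of $\Gamma$. The only neighbor of $v$ in this tree is $u$. Delete $v$, making $u$ the root if $v$ was the root, and keep only $Y$ and its ancestors. Reattach $v$ with parent set $Y$, and mark the non-root endpoints of the extra arcs. The result is a certificate that holds, with $\sigma=|Y|-1\ge1$ and $|F|\le\sigma+1$. Then $v$ is exceptional, a contradiction. ∎

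### S1.4 Counting the errors

Fix a type $l$. Let $Z_{uq}$ be the number of nodes of class $(l,q)$ that are pendant to $u$, and put
$$\Phi_l=\sum_u\Big(\sum_qZ_{uq}-\max_qZ_{uq}\Big).$$
By Lemma S5, the non-exceptional nodes pendant to $u$ receive the same output label. Hence, whp, every run has $n_l\,\mathrm{err}_l\ge\Phi_l-o(n)$.

*Concentration.* Let $\Delta_v$ be the out-degree of $v$ in $\Gamma$. An arc of weight $k$ out of $v$ forces $W_v\le k$. By Lemma S1 and (S2), the probability that $j\le4$ given arcs out of $v$ are present, with weights $k_1,\dots,k_j\le\bar k$, is at most
$$\prod_{i=1}^jCn^{-1}t_{k_i}e^{-ct_{k_i}/4}.$$
Together with (S1) and the choice of $\bar k$, this gives $P(v\to u)=O(1/n)$ and $E\Delta_v^4=O(1)$.

Resample one weight $w_{vu}$, and use primes for the new values. Only arcs out of $v$ or $u$ can change. None changes unless an arc joins $v$ and $u$ before or after the resampling, which has probability $O(1/n)$. Changing one arc affects the pendant status of its two endpoints only, so
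$$|\Phi_l-\Phi_l'|\le4(\Delta_v+\Delta_u+\Delta_v'+\Delta_u').$$
By the Cauchy–Schwarz inequality, $E(\Phi_l-\Phi_l')^2=O(n^{-1/2})$. The Efron–Stein inequality bounds the variance by half the sum of these terms over all pairs, so $\operatorname{var}\Phi_l=O(n^{3/2})$. Thus, whp, every run satisfies
$$n_l\,\mathrm{err}_l\ge E\Phi_l-o(n). \tag{S3}$$

*The mean.* Let $T$ be a large constant. Since $D\to\infty$, there is $k\in[\bar k]$ with $T\le t_k<T/\alpha$. Fix a node $u$ whose type is leading for $l$. For other nodes $v$ and $v'$ of classes $(l,1)$ and $(l,2)$, consider the event that $w_{vu}=w_{v'u}=k$ and every other pair meeting $\{u,v,v'\}$ has weight below $k$. These events are disjoint for different $(v,v')$. By Lemma S1, each has probability at least $c_T/n^2$ for some $c_T>0$.

On such an event, the only arcs out of $v$ and $v'$ go to $u$. An arc from a fourth node $u'$ to $v$ or $v'$ needs a weight $j<k$ and $W_{u'}^{\{u,v,v'\}}\le j$. Given the event, the probability that any such arc exists is at most $C\sum_{j<k}t_je^{-ct_j}$. This is below $1/2$ when $T$ is large.

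Hence $P(Z_{u1}\ge1,\,Z_{u2}\ge1)$ is bounded away from zero. There are at least $cn$ choices of $u$, so $E\Phi_l\ge cn$. With (S3), this proves Theorem 1. ∎

## S2 Proof of Theorem 2

For fixed $\mu>0$, let $\chi(\mu)=\sum_{k\ge1}(1-\alpha)\mu t_ke^{-\mu t_k}$. Its $k$th term lies between
$$\alpha\int_{\mu t_k}^{\mu t_{k-1}}e^{-r}\,dr\qquad\text{and}\qquad\int_{\mu t_{k+1}}^{\mu t_k}e^{-r}\,dr.$$
Hence $\alpha-o(1)\le\chi(\mu)\le1$.

In the bipartite model, the arcs out of a node are its heaviest edges. By Lemma S1, the expected out-degree of a type-2 node is $\chi(\alpha\nu_1\bar\theta)/\alpha+o(1)\le1/\alpha+o(1)$.

Let $Z^*_{uq}$ count the nodes of class $(1,q)$ whose unique heaviest edge goes to $u$. Such a node is pendant to $u$ unless it receives an arc from a type-2 node. Therefore
$$E\Phi_1\ge\sum_{u\in V^{[2]}}E\Big(\sum_qZ^*_{uq}-\max_qZ^*_{uq}\Big)-\frac{n_2}\alpha-o(n).$$

Put $\chi=\chi(\nu_2\bar\theta)$. If $v$ has type 1 and the pair $(v,u)$ has parameter $\theta$, then $v$ is counted at $u$ with probability
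$$\sum_{k\ge1}P(w_{vu}=k)\prod_{u'\ne u}P(w_{vu'}<k)=\frac{\theta}{n_2\bar\theta}(\chi+o(1)).$$
It follows that
$$\sum_qEZ^*_{uq}=\frac{\nu_1}{\nu_2}\chi+o(1),\qquad \max_qEZ^*_{uq}=\frac a{K\bar\theta}\,\frac{\nu_1}{\nu_2}\chi+o(1).$$

Different type-1 nodes have independent weights, so $\operatorname{var}Z^*_{uq}\le EZ^*_{uq}$. Consequently
$$E\max_qZ^*_{uq}\le\max_qEZ^*_{uq}+\Big(\sum_q\operatorname{var}Z^*_{uq}\Big)^{1/2}\le\max_qEZ^*_{uq}+\sqrt{\nu_1/\nu_2}+o(1).$$
Substituting these bounds into (S3) and using $\chi\ge\alpha-o(1)$ proves the theorem. ∎

## S3 Proof of Theorem 3

Let $V_1,\dots,V_K$ be the communities. In all three parts, $n\rho/\log n\to\infty$. Whp all snapshot degrees are then $(1+o(1))n\rho\bar\theta$, so uniformly over pairs,
$$g_{vu}=(1+o(1))\bar\theta p. \tag{S4}$$
In this section the score of a cluster $\mathcal C$ for a node $v$ is $\sum_{u\in\mathcal C\setminus\{v\}}(w_{vu}-g_{vu})$.

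### S3.1 Parts (a) and (b)

We take $C_0\ge1$. Fix $\eta\in(0,1/2)$ with $(1+\eta)^2\bar\theta\le(1-2\eta)a$. For $v\in V_q$, let $I_v$ be the set of nodes of $V_q$ with smaller index than $v$. Whp all weights are $O(\log n)$. By Bernstein's inequality and (S4), the following also hold whp for every $v$.

- The score of $V_q$ for $v$ is at least $cD$ if $v\in V_q$, and is negative otherwise.
- We have $w(v,I_v)\ge(1-\eta)ap|I_v|-C\log n$.

We assemble the communities one at a time. While $V_q$ is being assembled, each competing cluster is a completed community, whose score is negative, or a singleton.

*Step 1: heavy pairs.* In case (a), choose $k_0$ with $1\le t_{k_0}<1/\alpha$, and put $j_*=1/(p\log n)$. In case (b), put $k_0=j_*=1$. In both cases, a pair is *heavy*, meaning $w>k_0$, with probability of order $1/n$.

Reveal which pairs are heavy. By the second moment method, whp $V_q$ contains at least $cn$ isolated nodes and $cn$ isolated edges of the heavy graph. Call these *free nodes* and *seeds*. Put $J=\lceil p^{-1}\log^2n\rceil$. Let $I_0$ be the first $\lceil J\log n\rceil=o(n)$ nodes of $V_q$, and discard the free nodes and seeds that meet $I_0$.

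The non-heavy pairs within $V_q$ have independent weights, conditioned to be at most $k_0$. These have mean $(1+o(1))ap$ and second moment $O(p)$.

*Step 2: the chance of joining.* Let $H$ be a fixed set of $j$ free or seed nodes, with $2\le j\le J$. A free node $v\notin H$ *qualifies* for $H$ if
$$w(v,H)>k_0+(1-2\eta)apj.$$
Consider a cluster that contains $H$ and has at most $(1+\eta)j$ nodes. By (S4), its score for a qualifying node exceeds $k_0$, so it beats every singleton. With $x=j/j_*$, we claim that the probability of qualifying satisfies
$$\psi(j)\ge c\,\frac jn\min(x,x^{3/4}). \tag{S5}$$

In case (a), take two disjoint subsets of $H$ of size $\lceil\eta j/4\rceil$. The weight from $v$ to the rest of $H$ has mean at least $(1-\eta)apj-1$ and variance $O(pj)$. By Chebyshev's inequality, it exceeds $(1-2\eta)apj-B$ with probability at least $1/2$, for a large fixed integer $B$.

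Now take an integer $i\in[k_0/3,2k_0/3]$. The largest weights from $v$ to the two subsets equal $i$ and $k_0+B-i$, respectively, with probability at least
$$c(jp)^2\alpha^{k_0}\ge cj^2p/n.$$
This follows from Lemma S1, since $Jp\alpha^{k_0/3}\to0$. These events are disjoint for different $i$, and independent of the weight to the rest of $H$. There are at least $c\log n$ of them, so $\psi(j)\ge cj^2p\log n/n=cjx/n$.

In case (b), $w(v,H)$ is binomial. If $apj<1$, two edges suffice, so $\psi(j)\ge c(jp)^2=cj^2/n$. If $apj\ge1$, then $\psi(j)\ge c$. This follows from the Poisson approximation for bounded $apj$ and from Chebyshev's inequality for large $apj$. Since $J^{7/4}=o(n)$, we again obtain (S5).

*Step 3: growing a seed.* Put $j_0=2$, $j_{i+1}=\lceil(1+\eta)j_i\rceil\le2j_i$ and $x_i=j_i/j_*$, stopping at the first size that is at least $J$. An *attempt* starts with a seed as the set $H$. In round $i$, it reveals the weights between $H$ and a new pool of
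$$\big\lfloor c'n\min(x_i,1/x_i)^{1/2}\big\rfloor$$
free nodes. It adds $j_{i+1}-j_i$ qualifying nodes to $H$, and fails if there are too few.

The $x_i$ grow geometrically, so the pools can be chosen disjoint when $c'$ is small. Each pool has at least $j_i$ nodes. By (S5), the number of qualifying nodes in round $i$ is binomial with mean at least $cj_i\min(x_i^{3/2},x_i^{1/4})$.

If $x_i$ exceeds a large constant $x_*$, this mean is at least $8j_i$, and the round fails with probability at most $e^{-j_i}$. These failure probabilities sum to less than $1/2$. If $x_i\le x_*$, split the pool into $j_i$ nearly equal groups and ask for one qualifying node in each. The round then succeeds with probability at least $\{c\min(1,x_i^{3/2})\}^{j_i}$. An attempt therefore succeeds with probability at least
$$\frac12\exp\Big\{-j_*\sum_{i:\,x_i\le x_*}x_i\log\frac C{\min(1,x_i^{3/2})}\Big\}\ge\frac12e^{-C_2j_*},$$
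where $C_2$ does not depend on $C_0$. This is at least $n^{-1/4}/2$ in case (b), and also in case (a) once $C_0\ge4C_2$.

Every revealed pair has an endpoint in $H$. After a failure, we discard $H$ and start from another seed, with all remaining weights unrevealed. In $\lceil n^{1/3}\rceil$ attempts we discard $O(n^{1/3}J)=o(n)$ nodes. Whp one attempt succeeds, and it gives a set $H\subseteq V_q$ with $J\le|H|\le2J$.

The weights between $H$ and $I_0$ are still unrevealed, and $p|H|\ge\log^2n$. Hence, whp, $w(v,H)\ge(1-\eta)ap|H|$ for all $v\in I_0$.

*Step 4: the order.* First visit one endpoint of the successful seed. It joins the other endpoint, whose score is at least $k_0+1-o(1)$. Next visit the added nodes of $H$ in the order in which they were added. Each joins the same cluster, by Step 2.

Then visit $V_q\setminus H$ in index order. When $v$ is visited, the growing cluster is $H\cup I_v$. If $v\in I_0$, its score is at least $\eta ap|H|-C\log n$. If $v\notin I_0$, then $|H|=o(|I_v|)$, and its score is at least $\eta ap|I_v|-C\log n$. Both bounds are at least $c\log^2n$, which exceeds every weight, so $v$ joins. Finally visit the second endpoint of the seed, which stays.

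Doing this for $q=1,\dots,K$ produces the true partition in one sweep. Every node has a positive score for its own community and a negative score for the others. No later move of a node or a unit increases $Q$. ∎

### S3.2 Part (c)

Condition on the times at which each pair is redrawn. Whp all gaps between these times are $O(\log n)$. Each weight is then a sum of independent terms in $[0,C\log n]$, with total mean $ap$ or $bp$. Since $p/\log^2n\to\infty$, Chernoff's bound shows that whp every weight is within a factor $1+o(1)$ of its mean.

By (S4), the off-diagonal entries of $\mathcal M$ are then positive within communities and negative between them. No improving move can create a cluster that meets two communities. The algorithm also cannot stop while two units lie in the same community, because merging them would increase $Q$. ∎

## S4 Proof of Proposition 1

Let $w$ denote the weight matrix. By Lemma S1 and Bernstein's inequality, for $x,y\in\{\pm1\}^n$ and $0<\epsilon<1$,
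$$P\big(|x^\top(w-Ew)y|>\epsilon n^2p\big)\le2e^{-c\epsilon^2nD}.$$
As $D\to\infty$, a union bound shows that whp these bilinear forms are uniformly $o(n^2p)$.

Giving each cluster an independent random sign writes the matrix $1(e_u=e_v)$ as an average of matrices $xx^\top$. The within-cluster weight of every partition is therefore within $o(n^2p)$ of its mean. Taking $y=\mathbf 1$ shows that the absolute deviations of the aggregate degrees also sum to $o(n^2p)$.

Let $\mathrm{vol}_s(\mathcal C)$ be the total degree of $\mathcal C$ in snapshot $s$, and omit the type superscripts. By the Cauchy–Schwarz inequality,
$$\sum_s\frac{\mathrm{vol}_s(\mathcal C)^2}{m(s)}\ge\frac{\{\sum_s\mathrm{vol}_s(\mathcal C)\}^2}{\bar m}.$$
Hence, uniformly in $\boldsymbol e$,
$$Q(\boldsymbol e)\le\frac1{\bar\theta n^2}\sum_{u,v}(\theta_{c_uc_v}-\bar\theta)1(e_u=e_v)+o(1).$$

For $\boldsymbol e=\boldsymbol c$, equality holds up to $o(1)$. Indeed, $n^2\rho\ge\log^4n$, so whp $\mathrm{vol}_s(V_q)/m(s)=1/K+o(1)$ for all $s$ and $q$.

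Since $a>\bar\theta>b$, the inequality $Q(\boldsymbol e)\ge Q(\boldsymbol c)$ forces the two partitions to disagree on only $o(n^2)$ pairs. Each community then has all but $o(n)$ of its nodes in one cluster, and these $K$ clusters are distinct. ∎
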